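# Sharp convergence rate of a safeguarded conjugate gradient method with exact line search on ill-conditioned Moreau-Yosida regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdollahi and Fatemi minimize a nonsmooth convex function by running a conjugate gradient method on its Moreau-Yosida regularization with parameter $\lambda$. To keep the directions in a trust region, they bound the denominator of the conjugate gradient parameter below by $\gamma\|d_k\|\|y_k\|$ and $\|d_k\|\|s_k\|$. We ask how much of the speed of conjugate gradients survives these safeguards when the line search is exact. Suppose that the regularization has a Hessian at its minimizer with eigenvalues at least $\mu$, that $0<\mu\le\lambda\le\lambda_0$ for an absolute constant $\lambda_0$, and that $\gamma\le\sqrt\lambda$. We prove that, asymptotically and in the worst case, the number of iterations needed to halve the error is of exact order $1/(\mu\sqrt\lambda)$. Steepest descent needs order $1/(\mu\lambda)$, so the method is accelerated in $\lambda$ and not at all in $\mu$. On quadratics the upper bound is nonasymptotic and holds for every initial descent direction. The lower bound is attained from the standard start, by the maximum of a quadratic and an affine function.

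**Keywords:** Conjugate gradient method, nonsmooth optimization, Moreau-Yosida regularization, worst-case rate.

**AMS Subject Classification 2010:** 90C25, 65K05, 65Y20.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and consider the problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1}$$

In applications such as image deblurring, $f$ is nonsmooth and badly conditioned. One way to treat (1) is to minimize the smooth function

$$F(x)=\min_{z}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{2}$$

by conjugate gradient iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{3}$$

where $g_k=\nabla F(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The Hestenes-Stiefel (HS) parameter [6] is $\beta_k=g_{k+1}^Ty_k/d_k^Ty_k$. Global convergence is often secured by enlarging its denominator, as in Yuan, Meng and Li [14]. The NCG method of Abdollahi and Fatemi [1] includes the term $\|d_k\|\|s_k\|$ among the lower bounds on the denominator. They prove sufficient descent, a trust region property and global convergence, but no rate. Whenever such a safeguard acts, the conjugacy of the directions is lost, and no restart restores it. It is natural to ask what speed remains.

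Let $\kappa$ be the condition number. On a quadratic, HS with exact line search and $d_0=-g_0$ halves the error in $O(\sqrt\kappa)$ steps, against order $\kappa$ for steepest descent. Much less is known once conjugacy is lost. Crowder and Wolfe [3] showed that with another initial direction the convergence can be merely linear, though no slower than the steepest descent bound. Powell [12] showed that this is the usual case. The two-step rates for the locally optimal conjugate gradient eigensolver [13] improve on steepest descent only by a constant factor in the number of iterations.

For general smooth strongly convex functions, the worst-case bounds of Das Gupta, Freund, Sun and Taylor [4] are comparable to those of steepest descent or worse. Kuruzov, Dorofeev and Gasnikov [10] prove that the plane-search form of conjugate gradients is not uniformly accelerated, even on functions that are quadratic near the minimizer. Faster rates have been obtained by restarting [2] or by inserting accelerated gradient steps [9]. We have not found in the literature a bound of smaller order than $\kappa$ for a safeguarded HS formula.

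We study NCG with exact line search in place of the Armijo search of [1], and with exact values of $\nabla F$. For $\lambda\le1$ our results are as follows.

- On a quadratic $F$ with Hessian between $\mu I$ and $\lambda^{-1}I$, and for every initial descent direction, the error is halved within any
$$K=\Big\lceil 7\max\Big\{\frac1{\sqrt\lambda},\frac\gamma\lambda\Big\}\Big(\frac1\mu+\frac1\lambda\Big)\Big\rceil\tag{4}$$
consecutive iterations.
- The same rate holds asymptotically for every convex $f$ such that $F$ has a Hessian $A\succeq\mu I$ at a minimizer.
- For small $\lambda$, $\mu\le\lambda$ and $\gamma\le\sqrt\lambda$, the resulting order $1/(\mu\sqrt\lambda)$ cannot be improved.

Since $\kappa\le1/(\mu\lambda)$, the gain over steepest descent in this range is of order $\lambda^{-1/2}$. For $\mu=\lambda$ and $\kappa=\lambda^{-2}$ the bound is $O(\kappa^{3/4})$. The safeguard is responsible for this gain: without it, HS can need order $\kappa$ iterations after a wrong initial direction (Remark 2).

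Section 2 recalls the regularization and the method. Section 3 contains the two estimates behind the upper bound, which is proved in Section 4. Section 5 constructs the worst-case examples and compares the rates.

## 2 A brief review

The function $F$ in (2) is convex and has the same minimizers as $f$. Its gradient is $g(x)=(x-p(x))/\lambda$, where $p(x)$ is the unique point with $(x-p(x))/\lambda\in\partial f(p(x))$. This gradient is Lipschitz continuous with constant $L:=1/\lambda$; see [7]. We assume $\lambda\le1$ throughout, and $F^*$ denotes the minimum value.

The parameter of [1] is

$$\beta_k=\Big(y_k-\frac{\|y_k\|^2}{4c}\frac{d_k}{T_k}-\frac t{1+t^2}s_k\Big)^T\frac{g_{k+1}}{T_k},$$

with constants $c,t>0$. Here $T_k$ is the largest of $\gamma\|d_k\|\|y_k\|$, $\|d_k\|\|s_k\|$, $|d_k^Ty_k|$ and a multiple of $d_k^Tg_{k+1}$. An exact line search gives $d_k^Tg_{k+1}=s_k^Tg_{k+1}=0$, so the formula reduces to

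$$\beta_k=\frac{g_{k+1}^Ty_k}{T_k},\qquad T_k=\max\{\gamma\|d_k\|\|y_k\|,\ \|d_k\|\|s_k\|,\ d_k^Ty_k\}.\tag{5}$$

**Algorithm 1** (NCG with exact line search).

- *Step 1.* Take $\gamma>0$, a point $x_0$ and a direction $d_0$ with $d_0^Tg_0<0$. Set $k=0$.
- *Step 2.* Let $\alpha_k$ minimize $F(x_k+\alpha d_k)$ over $\alpha>0$, and set $x_{k+1}=x_k+\alpha_kd_k$.
- *Step 3.* If $g_{k+1}=0$, stop. Otherwise compute $d_{k+1}$ from (3) and (5), increase $k$ by one and return to Step 2.

The *standard start* is $d_0=-g_0$. Because we allow any descent direction $d_0$, every tail of a run is again a run. If the algorithm stops, we keep the iterates constant afterwards.

## 3 Preliminary results

Put $G_k=\|g_k\|^2$ and $h_k=\|d_k\|^2/G_k$.

**Lemma 1.** *For $k\ge0$,*

$$|\beta_k|\,\|d_k\|\|s_k\|\le\|g_{k+1}\|\|y_k\|.\tag{6}$$

*For $k\ge1$,*

$$d_k^Ty_k=-d_k^Tg_k=G_k,\qquad \|d_k\|^2=G_k+\beta_{k-1}^2\|d_{k-1}\|^2,\qquad h_k\le1+L^2.\tag{7}$$

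*Proof.* Inequality (6) follows from $T_k\ge\|d_k\|\|s_k\|$. The identities in (7) follow from $g_k\perp d_{k-1}$ and $g_{k+1}\perp d_k$. The bound on $h_k$ follows from (6) and $\|y_{k-1}\|\le L\|s_{k-1}\|$. □

In the rest of this section the objective is $Q(x)=\frac12x^TAx$ with $\mu I\preceq A\preceq LI$ and $\mu>0$. We write $Q_k=Q(x_k)$ and $\Theta=\max\{1,\gamma^2L\}$. Since $Q_k-Q_{k+1}=\frac12s_k^TAs_k$,

$$\mu\|s_k\|^2\le2(Q_k-Q_{k+1}),\qquad\|y_k\|^2\le2L(Q_k-Q_{k+1}).\tag{8}$$

**Lemma 2.** *For $k\ge1$ we have $\alpha_k\ge1/L$ and*

$$\omega_k:=\frac{\beta_kG_k}{G_{k+1}}\ge\min\Big\{1,\frac1{\Theta\alpha_kh_k}\Big\}.$$

*In particular $\beta_k>0$.*

*Proof.* Let $\theta_k=d_k^Ty_k/T_k\in(0,1]$, so that $\beta_k=\theta_k\,g_{k+1}^TAd_k/d_k^TAd_k$. Put $\ell=(g_k^TAd_{k-1})^2/d_{k-1}^TAd_{k-1}\ge0$. Then

$$d_k^TAd_k=g_k^TAg_k-\theta_{k-1}(2-\theta_{k-1})\ell\le LG_k,$$

and hence $\alpha_k=G_k/d_k^TAd_k\ge1/L$. Next,

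$$g_{k+1}^Tg_k=\beta_{k-1}g_{k+1}^Td_{k-1}=\alpha_k\beta_{k-1}d_k^TAd_{k-1}=-\alpha_k\theta_{k-1}(1-\theta_{k-1})\ell\le0.$$

Therefore $\omega_k=\theta_k\,g_{k+1}^Ty_k/G_{k+1}\ge\theta_k$.

Finally, $\|y_k\|^2\le Ls_k^Ty_k$ gives

$$(\gamma\|d_k\|\|y_k\|)^2\le(\gamma^2L\|d_k\|\|s_k\|)(d_k^Ty_k).$$

So $T_k\le\max\{d_k^Ty_k,\Theta\|d_k\|\|s_k\|\}=G_k\max\{1,\Theta\alpha_kh_k\}$, which gives the required bound on $\theta_k$. □

We now fix $N\ge1$ and suppose that the error has not been halved:

$$Q_{N+1}>Q_1/2.\tag{9}$$

Define

$$c_1=1,\qquad c_{k+1}=1+\beta_kc_k,\qquad S=\sum_{k=1}^N\alpha_kc_k.$$

The number $S$ is the total weight with which the gradients $g_1,\dots,g_N$ enter $x_{N+1}-x_1$. We bound it from above and from below. The auxiliary sequence $z_k$ in the first proof is a familiar device from the analysis of momentum methods; see [11].

**Lemma 3.** *If (9) holds, then $S\le S_0:=4(1/\mu+L)$.*

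*Proof.* Put $\Lambda_{N+1}=0$ and $\Lambda_k=\alpha_k+\beta_k\Lambda_{k+1}$ for $1\le k\le N$. Expanding both recursions shows that $\sum_{k=1}^N\Lambda_k=S$.

Let $w_k=\Lambda_k\beta_{k-1}d_{k-1}$ and $z_k=x_k+w_k$. Then

$$s_k+w_{k+1}=\Lambda_kd_k=w_k-\Lambda_kg_k,\tag{10}$$

so $z_{k+1}=z_k-\Lambda_kg_k$. Since $g_k\perp w_k$, we have $g_k^Tz_k=2Q_k$, and

$$\|z_{k+1}\|^2=\|z_k\|^2-4\Lambda_kQ_k+\Lambda_k^2G_k.$$

Set $Z=\|w_1\|^2+\sum_{k=1}^N\Lambda_k^2G_k$. Summing the last identity and using (9), we obtain

$$2Q_1S\le2\|x_1\|^2+2Z\le4Q_1/\mu+2Z.\tag{11}$$

To estimate $Z$, take squared norms in (10). By (6),

$$\|w_k\|^2+\Lambda_k^2G_k\le\|s_k\|^2+\|w_{k+1}\|^2+2\Lambda_{k+1}\|g_{k+1}\|\|y_k\|.$$

The last term is at most $\frac12\Lambda_{k+1}^2G_{k+1}+2\|y_k\|^2$. Summing over $k$, and using $w_{N+1}=0$, (8) and (9), we get

$$Z\le2\sum_{k=1}^N\|s_k\|^2+4\sum_{k=1}^N\|y_k\|^2\le(2/\mu+4L)Q_1.$$

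Substitution into (11) completes the proof. □

The next lemma says that the safeguards can remove momentum only in return for a large contribution to $S$.

**Lemma 4.** *If (9) holds, then*

$$\sum_{k=1}^N\frac1{c_k}\le1+\Theta S+\log\frac{4L^4S}\mu.$$

*Proof.* Let $R_k=\max\{1,h_k/c_k\}$. By (7), $h_{k+1}=1+\beta_k\omega_kh_k$. Comparing this with $c_{k+1}=1+\beta_kc_k$, we find

$$R_{k+1}\le\max\{1,\omega_kR_k\}.$$

Lemma 2 and $h_k\le c_kR_k$ give $\omega_kR_k\ge\min\{1,1/(\Theta\alpha_kc_k)\}$. Consequently

$$R_{k+1}\le\omega_kR_k\max\{1,\Theta\alpha_kc_k\}\le\omega_kR_k\,e^{\Theta\alpha_kc_k}.$$

Since $R_N\ge1$ and $R_1=h_1\le2L^2$, it follows that $\prod_{k=1}^{N-1}\omega_k\ge e^{-\Theta S}/(2L^2)$.

We also have $c_N\le LS$ by Lemma 2, and $G_N/G_1\ge\mu/(2L)$ by (9). Hence

$$\prod_{k=2}^N\Big(1-\frac1{c_k}\Big)=\prod_{k=1}^{N-1}\frac{\beta_kc_k}{c_{k+1}}=\frac{G_N}{c_NG_1}\prod_{k=1}^{N-1}\omega_k\ge\frac{\mu\,e^{-\Theta S}}{4L^4S}.$$

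Take logarithms and use $u\le-\log(1-u)$. □

## 4 Rate of convergence

**Theorem 1.** *Let $\lambda\le1$, $\gamma>0$ and $0<\mu I\preceq A\preceq\lambda^{-1}I$, and let $K$ be given by (4). Every run of Algorithm 1 on $Q(x)=\frac12x^TAx$ satisfies*

$$Q(x_{k+K})\le\tfrac12Q(x_k),\qquad k\ge0.$$

*Proof.* It suffices to treat $k=0$. Suppose that $Q_K>Q_0/2$. Then (9) holds with $N=K-1$.

We have $L\le S_0/4$, $1/\mu\le S_0/4$ and $S_0\ge8$. Moreover $1+\log(u^6/256)\le u$ for $u\ge8$. Lemmas 3 and 4 therefore give

$$\sum_{k=1}^N\frac1{c_k}\le\Theta S_0+1+\log\frac{S_0^6}{256}\le2\Theta S_0.$$

Also $\sum_{k=1}^N c_k\le LS_0$, because $\alpha_k\ge1/L$. By the Cauchy-Schwarz inequality,

$$N\le\sqrt{2\Theta L}\,S_0=4\sqrt2\,X,\qquad X:=\max\{\sqrt L,\gamma L\}(1/\mu+L)\ge1.$$

This contradicts $N=\lceil7X\rceil-1\ge6X$. □

**Theorem 2.** *Let $f$ be convex, $\lambda\le1$ and $\gamma>0$. Assume that $\nabla F$ is differentiable at a minimizer $x^*$, with derivative $A\succeq\mu I$ and $\mu>0$. Then every run of Algorithm 1 converges to $x^*$. Unless it stops,*

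$$\limsup_{k\to\infty}\frac{F(x_{k+K})-F^*}{F(x_k)-F^*}\le\frac12.$$

*Proof.* The minimizer is unique, so the level sets of the convex function $F$ are bounded. By (7) and the Lipschitz continuity of $g$,

$$F(x_k)-F(x_{k+1})\ge\frac{G_k}{2L(1+L^2)},\qquad k\ge1.$$

Thus $g_k\to0$ and $x_k\to x^*$.

Take $x^*=0$. The matrix $A$ is symmetric, $A\preceq LI$, and

$$g(x)=Ax+o(\|x\|),\qquad F(x)-F^*=Q(x)+o(\|x\|^2).$$

Suppose that the ratio in the statement tends to a number larger than $1/2$ along a subsequence. For $k$ in this subsequence, divide $x_{k+i}$, $g_{k+i}$ and $d_{k+i}$, $0\le i\le K$, by $\|x_k\|$. The resulting vectors are bounded, by the monotonicity of $F(x_k)$ and (7). After passing to a further subsequence, they converge to limits $\bar x_i$, $A\bar x_i$ and $\bar d_i$.

The limits satisfy $Q(\bar x_i)\ge Q(\bar x_K)>Q(\bar x_0)/2>0$ and $\bar d_i^TA\bar x_i=-\|A\bar x_i\|^2$. Formula (5) is invariant under this scaling, and its denominator is at least $G_{k+i}$, so the scaled denominators stay away from zero. The step lengths are bounded because $\|d_{k+i}\|\ge\|g_{k+i}\|$.

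Hence (3), (5) and the orthogonality given by the line search all pass to the limit. So $(\bar x_i,\bar d_i)$ is a run of Algorithm 1 on $Q$, which contradicts Theorem 1. □

**Remark 1.** Consider the deblurring objective $f(x)=\frac12\|Bx-z\|^2+\nu\|x\|_1$. Let $x^*$ be a minimizer with nonempty support $\mathcal I$. Suppose that the column submatrix $B_{\mathcal I}$ has full column rank, with least singular value $\sigma$, and that $|B_j^T(Bx^*-z)|<\nu$ for $j\notin\mathcal I$.

For $x$ near $x^*$, the point $p(x)$ has the same support and signs as $x^*$. So $F$ is quadratic near $x^*$. Its Hessian has the diagonal blocks $B_{\mathcal I}^TB_{\mathcal I}(I+\lambda B_{\mathcal I}^TB_{\mathcal I})^{-1}$ and $\lambda^{-1}I$, and Theorem 2 applies with $\mu=\sigma^2/(1+\lambda\sigma^2)$.

## 5 Worst-case examples and comparisons

**Theorem 3.** *There are absolute constants $\varepsilon>0$ and $\lambda_0\in(0,1/150]$ with the following property. Let*

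$$0<\lambda\le\lambda_0,\qquad0<\mu\le1/150,\qquad0<\gamma\le\lambda^{1/4},\qquad m=\big\lfloor\sqrt{7\varepsilon/\lambda}\big\rfloor.$$

*(i) There are a quadratic $Q$ on $\mathbb R^{2m}$ with minimum $Q(0)=0$ and Hessian between $\mu I$ and $\lambda^{-1}I$, and a run of Algorithm 1 on $Q$, such that*

$$Q(x_{k+m})=(1-30\mu)^2Q(x_k)>0,\qquad k\ge0.$$

*(ii) There is a function $f$, the maximum of a convex quadratic and an affine function, whose regularization $F$ equals $Q$ near $0$. On this $F$, Algorithm 1 with the standard start at $x_0$ produces the same iterates.*

The run is periodic up to scale. It consists of $m-1$ undamped steps followed by one long step, at which the safeguard $\|d_k\|\|s_k\|$ acts. We first prescribe the recurrence for the gradients, and then find an inner product in which it is a run of Algorithm 1. The use of reflection-symmetric tridiagonal matrices was suggested by the two-cycles of restarted conjugate gradients studied by Forsythe [5]. Here no restart takes place.

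We take $\varepsilon$ small, and then $\lambda_0$ so small that $m\ge6$. All constants in $O(\cdot)$ are absolute, and in particular independent of $\varepsilon$. Set

$$b=\varepsilon/m,\qquad\rho=5-150\mu\in[4,5),\qquad r=\rho/5=1-30\mu.$$

Let $D$ be the $m\times m$ tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. Let $\Pi$ be the reversal matrix, $\Pi e_j=e_{m+1-j}$. For $\varrho\ne0$ define

$$M_\varrho=D-b\,(\varrho^{-1}e_me_1^T+\varrho\,e_1e_m^T).$$

The matrix $\Pi M_\varrho$ is symmetric. Hence $\Pi P(M_\varrho)$ is symmetric for every polynomial $P$.

**Lemma 5.** *For $\varrho\in[4,5]$, the matrix $M_\varrho$ has a left eigenvector with first entry $1$ and all entries $1+O(\varepsilon)$. Its eigenvalue $-\tau(\varrho)$ is $O(b/m)$, and no real eigenvalue of $M_\varrho$ or $M_{-\varrho}$ is smaller. Moreover,*

$$\tau(5)-\tau(\rho)=\frac bm(5-\rho)\Big(1-\frac1{5\rho}+O(\varepsilon)\Big).\tag{12}$$

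*Proof.* The matrix $3I-M_\varrho$ is nonnegative and irreducible, and it is the entrywise absolute value of $3I-M_{-\varrho}$. The Perron-Frobenius theorem [8] provides a positive left eigenvector $v$ and the assertion about the other eigenvalues.

Write $\tau=\tau(\varrho)$. Summing all the equations in $v^TM_\varrho=-\tau v^T$, and then only the first $k<m$ of them, gives

$$\tau\sum_{j=1}^mv_j=b(v_m/\varrho+\varrho v_1),\qquad v_{k+1}-v_k=\tau\sum_{j=1}^kv_j-bv_m/\varrho.$$

Thus $|v_{k+1}-v_k|\le6b\max_jv_j$, which proves the estimates for $v$ and $\tau$.

Let $u$ and $v$ be these eigenvectors for $\varrho=\rho$ and $\varrho=5$, respectively. Then $\Pi v$ is a right eigenvector of $M_5$, so

$$(\tau(5)-\tau(\rho))\,u^T\Pi v=u^T(M_\rho-M_5)\Pi v=b(5-\rho)\Big(u_1v_1-\frac{u_mv_m}{5\rho}\Big).$$

This gives (12). □

From now on $v$ is the eigenvector for $\varrho=5$, extended to all integer indices by $v_{k+m}=5v_k$. Put

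$$\vartheta=b(\rho-\rho^{-1}),\qquad\eta_2=\frac{v_0}{\rho(1-bv_0v_2)},\qquad\eta_1=v_2\eta_2.$$

Both $\eta_1$ and $\eta_2$ equal $(1+O(\varepsilon))/(5\rho)$, and

$$\vartheta\eta_2=bv_0(1+\vartheta\eta_1-\rho^{-2}).\tag{13}$$

**Lemma 6.** *There are symmetric matrices $W_\sigma$, $\sigma=\pm1$, with the following properties.*

*(a) The matrix $W_\sigma M_{\sigma\rho}$ is symmetric.*

*(b) The entries $(j,k)$ of $\frac12(W_++W_-)$ with $|j-k|\le1$ are those of the identity, except that entry $(1,1)$ is $1+\vartheta\eta_1$ and entries $(1,2)$ and $(2,1)$ are $-\vartheta\eta_2$.*

*(c) $(W_+)_{m1}=(W_-)_{m1}$.*

*(d) $\|W_\sigma-I\|\le\frac{11}{20}+O(\varepsilon)$.*

*Proof.* With $z=2-2\cos\varphi$, define polynomials in $z$ by

$$U_n=\frac{\sin(n+1)\varphi}{\sin\varphi},\qquad V_n=U_n-U_{n-1},\qquad C_0=1,\qquad C_n=2\cos n\varphi\quad(n\ge1).$$

Then $U_n=C_n+C_{n-2}+\cdots$. The three-term recurrence gives $V_n(D)e_1=e_{n+1}$ for $0\le n<m$. Since $\Pi$ commutes with $D$ and $e_1$ is a cyclic vector, $V_{m-1}(D)=\Pi$. Set

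$$P=V_{m-1}+b\rho\big[\eta_1(C_{m-1}-U_{m-2})-\eta_2C_{m-2}\big],$$

$$\tilde P=\eta_1(z-1)+\eta_2\big((z-1)^2-1-b^2\big).$$

Write $M=M_{\sigma\rho}$ and define $W_\sigma=\Pi\,(P(M)+\sigma\tilde P(M))$. This matrix is symmetric and satisfies (a).

*Proof of (b) and (c).* Expand the entries of powers of $M$ as sums over walks on the cycle $1,\dots,m$, with loops allowed. Each use of the edge between $1$ and $m$ contributes a factor $\sigma b$.

If $|j-k|\le1$, a walk from $k$ to $m+1-j$ that uses this edge a positive even number of times has length at least $m$. Since $\deg P\le m-1$, the average of $(\Pi P(M))_{jk}$ over $\sigma$ equals $(\Pi P(D))_{jk}$.

For $n\ge1$ we have $C_n(D)e_k=e_{k+n}+e_{k-n}$, where indices are reflected by $e_{1-j}=e_{2m+1-j}=e_j$. It follows that, for $|j-k|\le1$ and $0\le n<m$,

$$(\Pi C_n(D))_{jk}=\mathbf 1_{\{n=|m+1-j-k|\}}+\mathbf 1_{\{n=m-1,\ j\ne k\}}.$$

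So the tridiagonal part of $\Pi P(D)$ is the identity, with $b\rho\eta_1$ added at $(1,1)$ and $(m,m)$, and $-b\rho\eta_2$ added at $(1,2)$, $(m,m-1)$ and their transposes.

Direct multiplication shows that the average of $\sigma\Pi\tilde P(M)$ over $\sigma$ has only the following nonzero entries, up to transposition:

| Position | $(1,1)$ | $(m,m)$ | $(1,2)$ | $(m,m-1)$ |
|---|---|---|---|---|
| Entry | $-b\eta_1/\rho$ | $-b\rho\eta_1$ | $b\eta_2/\rho$ | $b\rho\eta_2$ |

Adding the two contributions proves (b).

For (c), we have $\tilde P(M)_{11}=0$. Also $P(M)_{11}$ does not depend on $\sigma$, because a closed walk of length less than $m$ uses the edge between $1$ and $m$ an even number of times.

*Proof of (d).* For $Y=U$ and for $Y=V$, the three-term recurrence gives

$$Y_n(M)-Y_n(D)=\sum_{j=0}^{n-1}U_{n-1-j}(M)\,(D-M)\,Y_j(D).\tag{14}$$

Let $\omega$ be the largest of the norms $\|U_n(M)e_i\|$ with $n<m$ and $i\in\{1,m\}$. We have $U_j(D)e_1=e_1+\dots+e_{j+1}$, and the reflected formula for $e_m$. So (14) yields $\omega\le\sqrt m+6bm\,\omega$, and thus $\omega\le2\sqrt m$.

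For $Y=V$ we have $e_1^TV_j(D)=e_{j+1}^T$ and $e_m^TV_j(D)=e_{m-j}^T$. Estimating (14) in the Frobenius norm gives

$$\|V_n(M)-V_n(D)\|\le6b\sqrt m\,\omega\le12\varepsilon,\qquad n<m.$$

Since $U_n=V_0+\dots+V_n$, $\|U_n(D)\|\le m$ and $C_n=U_n-U_{n-2}$, the matrices $U_n(M)$ and $C_n(M)$ have norm $O(m)$. Therefore $P(M)=\Pi+O(\varepsilon)$.

Finally,

$$\tilde P(M)=\frac{D^2-D-I}{5\rho}+O(\varepsilon).$$

The spectrum of $D$ lies in $[0,4]$, where $|z^2-z-1|\le11$, and $\rho\ge4$. This proves (d). □

By (d), the matrix $\frac12(W_+\oplus W_-)$ defines an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^m\oplus\mathbb R^m$. All norms and gradients below refer to this inner product. Define

$$A=(M_\rho\oplus M_{-\rho})+\tau(5)I,\qquad J=I\oplus(-I).$$

The operator $A$ is self-adjoint, and $J$ is an isometry commuting with $A$. By Lemma 5 the spectrum of $A$ lies in $[\tau(5)-\tau(\rho),5]$.

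Let $q_k=e_k\oplus e_k$ for $1\le k\le m$, and extend this sequence by $q_{k+m}=\rho Jq_k$. Let $b_k=b$ if $m$ divides $k$, and $b_k=1$ otherwise. For all integers $k$ put

$$g_k=\frac{q_k}{v_k},\qquad x_k=A^{-1}g_k,\qquad\alpha_k=\frac{v_k}{b_kv_{k+1}},\qquad\beta_k=\frac{v_k^2}{v_{k+1}^2},\qquad d_k=\frac{x_{k+1}-x_k}{\alpha_k}.$$

The sequences $\alpha_k$ and $\beta_k$ have period $m$, and the product of the $\beta_k$ over a period is $5^{-2}$. Shifting the index by $m$ multiplies $x_k$, $g_k$ and $d_k$ by $rJ$.

With $\Gamma_k=\|q_k\|^2$, Lemma 6 gives

$$\Gamma_0=\rho^{-2},\qquad\Gamma_1=1+\vartheta\eta_1,\qquad\Gamma_2=\dots=\Gamma_m=1,$$

$$\langle q_1,q_2\rangle=-\vartheta\eta_2,\qquad\langle q_k,q_{k+1}\rangle=0\quad(2\le k\le m).$$

Put $\theta=\Gamma_0/\Gamma_1\le1/16$.

**Lemma 7.** *For every $k$ we have $d_{k+1}=-g_{k+1}+\beta_kd_k$, $\langle g_{k+1},d_k\rangle=0$ and $\langle d_k,y_k\rangle=G_k$. Moreover, $\beta_k=\langle g_{k+1},y_k\rangle/G_k$ if $m\nmid k$, and $\beta_k=\theta\langle g_{k+1},y_k\rangle/G_k$ if $m\mid k$.*

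*Proof.* By construction there is a periodic sequence $a_k$ with

$$Aq_k=a_kq_k-b_kq_{k+1}-b_{k-1}q_{k-1},\qquad a_kv_k=b_kv_{k+1}+b_{k-1}v_{k-1}.$$

Division by $v_k$ gives $Ag_k=-y_k/\alpha_k+\beta_{k-1}y_{k-1}/\alpha_{k-1}$. This is the recurrence for $d_k$.

The inner products listed above, together with $\eta_1=v_2\eta_2$, show that $\beta_kG_k=\langle g_{k+1},y_k\rangle$ for $m\nmid k$, and that $\beta_0G_0=\theta G_1=\theta\langle g_1,y_0\rangle$. They also show that, for all $k$,

$$\langle g_{k+2},g_{k+1}\rangle=\beta_k\frac{\alpha_{k+1}}{\alpha_k}\big(\beta_kG_k-\langle g_{k+1},y_k\rangle\big).\tag{15}$$

Indeed, both sides vanish if $m\nmid k$, and for $k=0$ this is (13).

Let $o_k=\langle g_{k+1},d_k\rangle$ and $E_k=o_k-\beta_{k-1}o_{k-1}$. The recurrence for $d_k$ implies

$$\langle y_k,d_k\rangle=G_k+E_k,$$

$$\langle y_k,d_{k+1}\rangle=\beta_k(G_k+E_k)-\langle g_{k+1},y_k\rangle,$$

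$$\beta_k\langle y_{k+1},d_k\rangle=E_{k+1}+\langle g_{k+2},g_{k+1}\rangle.$$

Self-adjointness gives $\alpha_k\langle y_{k+1},d_k\rangle=\alpha_{k+1}\langle y_k,d_{k+1}\rangle$. Combined with (15), these identities yield

$$E_{k+1}=\beta_k^2\,\frac{\alpha_{k+1}}{\alpha_k}\,E_k.$$

Hence $E_{k+m}=5^{-4}E_k$. But also $E_{k+m}=r^2E_k$ with $r\ge4/5$, so $E_k=0$. In the same way, $5^{-2}o_k=o_{k+m}=r^2o_k$ forces $o_k=0$. □

*Proof of Theorem 3(i).* We have $\alpha_k=1+O(\varepsilon)$ for $1\le k<m$ and $\alpha_0=(1+O(\varepsilon))/(5b)$. Also $G_k=1+O(\varepsilon)$ for $1\le k\le m$, and $G_0=r^{-2}G_m$. In particular $\|y_k\|\le3\|g_k\|$ for all $k$.

By Lemma 7, the numbers $Y_k=h_kv_k^2\Gamma_k$ satisfy

$$Y_{k+1}=Y_k+v_{k+1}^2\Gamma_{k+1},\qquad Y_m=25\rho^2Y_0.$$

It follows that

$$h_0=h_m=\frac{(1+O(\varepsilon))\,m}{1-(5\rho)^{-2}},\qquad\alpha_kh_k\le2m\quad(m\nmid k),$$

and that $h_k\le2m$ for all $k$. Define $\xi=\theta\alpha_0h_0$. For small $\varepsilon$,

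$$\frac{m^2}{130\,\varepsilon}\le\xi\le\frac{m^2}{70\,\varepsilon},\qquad\text{so that}\qquad\lambda':=\lambda\xi\le\frac1{10}.$$

Take $Q=\xi Q^0$, where $Q^0(x)=\frac12\langle x,Ax\rangle$. The Hessian of $Q$ is at most $5\xi I\preceq\lambda^{-1}I$. By (12) its eigenvalues are at least

$$\frac{0.95-O(\varepsilon)}{130}\,(5-\rho)\ge\frac{5-\rho}{150}=\mu.$$

Multiplying an objective by $\xi$ has the same effect on the iterates of Algorithm 1 as keeping the objective and replacing $T_k$ by

$$T_k'=\max\{\gamma\|d_k\|\|y_k\|,\ \|d_k\|\|s_k\|/\xi,\ \langle d_k,y_k\rangle\}.$$

For our sequences,

$$\frac{T_k'}{G_k}=\max\Big\{\gamma\sqrt{h_k}\,\frac{\|y_k\|}{\|g_k\|},\ \frac{\alpha_kh_k}\xi,\ 1\Big\}.$$

The first term is at most $3\gamma\sqrt{2m}\le1$, because $\gamma^2m\le\sqrt{7\varepsilon}$. The second term is at most $1$ if $m\nmid k$, and equals $1/\theta$ if $m\mid k$. Lemma 7 now shows that the $x_k$ are the iterates of a run on $Q$. Since $x_{k+m}=rJx_k$, part (i) follows. □

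*Proof of Theorem 3(ii).* We construct a function $f^0$ whose regularization $F^0$ with parameter $\lambda'$ has three properties:

- it equals $Q^0$ near $0$;
- it equals $Q^0$ near each $x_j$ with $j\ge1$;
- its gradient at $x_0$ is $\hat g:=-s_0/\xi$.

Then $f=\xi f^0$ has the regularization $F=\xi F^0$ with parameter $\lambda$.

These properties suffice. The standard start gives the direction $-\hat g$, and the exact line search along it ends at $x_1$. Recall that $\langle g_1,g_0\rangle=0$ and $T_0'=\|d_0\|\|s_0\|/\xi$. So in the run of part (i),

$$\beta_0d_0=\frac{\xi G_1}{\|s_0\|^2}\,s_0=-\frac{G_1}{\|\hat g\|^2}\,\hat g,\qquad h_1=1+\frac{G_1}{\|\hat g\|^2}.$$

For the new first step, the three terms in the denominator are $\gamma\sqrt{h_1}\|\hat g\|^2$, $\|\hat g\|^2$ and $\|\hat g\|^2$, and $\gamma\sqrt{h_1}\le1$. The numerator is $G_1$. Thus the next direction is again $d_1$, and the two runs agree from then on.

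To construct $f^0$, put

$$\Phi(p)=\tfrac12\langle p,A(I-\lambda'A)^{-1}p\rangle,\qquad p_j=x_j-\lambda'g_j,\qquad\hat p=x_0-\lambda'\hat g.$$

The regularization of $\Phi$ with parameter $\lambda'$ is $Q^0$, and its proximal map sends $x_j$ to $p_j$. Define

$$l(p)=\Phi(\hat p)+\langle\hat g,p-\hat p\rangle,\qquad f^0=\max\{\Phi,l\}.$$

Then $\hat g\in\partial f^0(\hat p)$, so $\nabla F^0(x_0)=\hat g$. The other two properties follow if $\Phi>l$ at every $p_j$, $j\ge1$, and at their limit $0$. It is therefore enough to prove

$$\inf_{j\ge1}\,\big(\Phi(p_j)-l(p_j)\big)>0.\tag{16}$$

The point $\hat p=x_0+\lambda s_0$ lies on the segment $[x_0,x_1]$. Hence

$$\Phi(\hat p)\le Q^0(\hat p)+\lambda'\|A\hat p\|^2\le Q^0(x_0)+O(1).$$

Also $\Phi(p_j)=Q^0(x_j)-\lambda'G_j/2$ and $\|\hat g\|=\|g_0\|/(\theta\sqrt{h_0})=O(1)$. Consequently

$$\Phi(p_j)-l(p_j)\ge\frac{\langle s_0,x_j-x_0\rangle}\xi-\big(Q^0(x_0)-Q^0(x_j)\big)-O(1).\tag{17}$$

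Let $\Delta=\alpha_0G_0/2$ be the decrease of $Q^0$ in step $0$, so that $\Delta\ge m/(11\varepsilon)$. Steps $1,\dots,m-1$ decrease $Q^0$ by $O(m)=O(\varepsilon)\Delta$ in total. Their total length is $O(m^{3/2})=O(\varepsilon)\|s_0\|$. With $\Sigma=\sum_{0\le i<j/m}r^i\ge1$, we obtain

$$Q^0(x_0)-Q^0(x_j)\le2\Delta\Sigma,$$

$$\langle s_0,x_j-x_0\rangle\ge\sum_{0\le i<j/m}r^i\big(\langle s_0,J^is_0\rangle-O(\varepsilon)\|s_0\|^2\big).\tag{18}$$

It remains to bound $\langle s_0,Js_0\rangle$. The recurrence for $d_k$ gives $d_m=-(w\oplus w)+5^{-2}d_0$ for some $w\in\mathbb R^m$, while $d_0=r^{-1}Jd_m$. So the two components of $d_m$ are

$$-\frac w{1-\sigma/(5\rho)},\qquad\sigma=\pm1.$$

The component with $\sigma=1$ is the larger multiple of $w$. By Lemma 6(d),

$$\langle d_m,Jd_m\rangle\ge-\big(\tfrac{11}{20}+O(\varepsilon)\big)\|d_m\|^2,$$

and the same inequality holds for $s_0$.

Pairing each even $i$ in (18) with its successor, we get $\langle s_0,x_j-x_0\rangle\ge\|s_0\|^2\Sigma/5$. Since $\|s_0\|^2/\xi=2\Delta/\theta\ge32\Delta$, the right side of (17) is at least $4\Delta-O(1)$. This is at least $\Delta$ when $\varepsilon$ is small, which proves (16). □

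We can now compare the two bounds. Let $q(\lambda,\mu,\gamma)$ be the supremum of

$$\limsup_{k\to\infty}\,(F(x_k)-F^*)^{1/k}$$

over all dimensions, all $f$ satisfying the assumption of Theorem 2, and all runs of Algorithm 1 with the standard start.

**Corollary 1.** *There is an absolute constant $C$ such that, for $0<\mu\le\lambda\le\lambda_0$ and $0<\gamma\le\sqrt\lambda$,*

$$\exp\big(-C\mu\sqrt\lambda\big)\le q(\lambda,\mu,\gamma)\le\exp\big(-\mu\sqrt\lambda/22\big).$$

*Proof.* In this range $K\le15/(\mu\sqrt\lambda)$, and Theorem 2 gives $q\le2^{-1/K}$. Theorem 3(ii) gives $q\ge(1-30\mu)^{2/m}\ge e^{-75\mu/m}$, where $m\ge\sqrt{\varepsilon/\lambda}$. □

**Remark 2.** Without the safeguards, Theorem 1 fails. The following example is of the kind found by Crowder and Wolfe [3] and is included only for comparison. For $\mu<L$ let

$$\delta=\frac{L-\mu}{L+\mu},\qquad r^2=\frac{\delta^2}{2-\delta^2},$$

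and choose $\zeta\in\mathbb C$ with $|\zeta|=r$ and $\operatorname{Re}\zeta=r^2/\delta$. On $\mathbb C^2=\mathbb R^4$ take $A=\operatorname{diag}(\mu,L)$ and

$$x_k=\big(\zeta^k/\mu,\ (-\zeta)^k/L\big).$$

Substitution shows that (3) holds with $\alpha_k=2(1+r^2)/(L+\mu)$ and $\beta_k=r^2$, and that $g_{k+1}$ is orthogonal to $s_k$ and $g_k$. This is therefore a run of HS with exact line search, from a nonstandard initial direction. It satisfies $Q_{k+1}/Q_k=r^2\ge1-8\mu/L$.

Table 1 summarizes the comparison.

Table 1: Worst-case order of the number of iterations needed to halve the error on quadratics with $\mu I\preceq A\preceq\lambda^{-1}I$. All line searches are exact, $\mu\le\lambda\le\lambda_0$ and $\gamma\le\sqrt\lambda$.

| Method | Initial direction | Iterations |
|---|---|---|
| Steepest descent | $-g_0$ | $1/(\mu\lambda)$ |
| HS | arbitrary | $1/(\mu\lambda)$ |
| NCG | arbitrary | $1/(\mu\sqrt\lambda)$ |
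| HS | $-g_0$ | $1/\sqrt{\mu\lambda}$ |

The last row depends on the objective being quadratic from the first step. For $f$ as in Remark 1, the iterates in general reach the final quadratic piece with a nonstandard direction.

## 6 Conclusion

With exact line search, the safeguard $\|d_k\|\|s_k\|$ of NCG controls the rate as well as the size of the directions. At a nondegenerate minimizer, for $\mu\le\lambda\le\lambda_0$ and $\gamma\le\sqrt\lambda$, the worst-case number of iterations per halving of the error is of exact order $1/(\mu\sqrt\lambda)$. This gains a factor $\lambda^{-1/2}$ over steepest descent, and the dependence on $\mu$ remains linear.

The upper bound (4) also holds for $\gamma>\sqrt\lambda$ and for $\mu>\lambda$, but we do not claim that it is sharp there. Our lower bound from the standard start uses a nonquadratic objective, and whether a quadratic suffices is left open. The results do not cover the Armijo line search used in [1] or inexact evaluation of the proximal map.
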